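\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The Limits of Edge Reweighting for Community Detection\\ with Node Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint community detection criterion of Zhang, Levina and Zhu turns node features into learned edge weights. We determine the best error exponent of this approach in the symmetric two-community block model, with Gaussian features of any dimension and a diverging, at most logarithmic, average degree. Our lower bound allows any clustering algorithm and any similarity measure that is unchanged by reversing the sign of a feature, subject to limits on the number of bits in the weights and in the learned parameters. Weighted inner products attain the bound when the model parameters are known. At a node of degree $N$, a feature with class means $\pm\mu$ contributes $N\mu^4/(2+2N\mu^2)$ to the exponent, in place of $\mu^2/2$. Consequently, features that alone identify every label can leave the best exponent of this class exactly where it is without features.
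\end{abstract}

One way to combine a network with node features is to weigh each edge by the similarity of its end nodes and then cluster the weighted network. Zhang, Levina and Zhu \cite{ZLZ} developed this idea into the joint community detection criterion (JCDC), which learns a coefficient for every feature in every community, and proved it consistent under a block model. Their conditions make the network alone sufficient for consistency. This leaves open how much of the information in the features the weights can carry, and how much a better similarity, criterion or algorithm could gain.

The limits of unrestricted methods are well understood. Without features, the exact recovery threshold and the optimal error rate are given in \cite{ABH, ZZ, GMZZ}. The contextual block model \cite{DMMS} adds Gaussian features, and Abbe, Fan and Wang \cite{AFW} found its optimal exponent; see \cite{Nda} for features alone and \cite{DFF, ADJP} for other feature distributions. In these works the estimator sees the features themselves. Results for weighted block models \cite{JL, XJL, BS} take the weights to be independent given the labels, with prescribed laws. Similarity weights are dependent, and the analyst chooses them. Quantized inner product kernels have been analyzed for spectral clustering \cite{LCM}. We know of no earlier sharp bound that ranges over both similarity measures and algorithms.

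In this paper, we prove such a bound for finite-precision weights in the two-community Gaussian model, together with a matching construction. The resulting exponent can be far smaller than that of \cite{AFW}. Informally, a weighted network makes each node learn the direction separating the communities from its own neighbors, although the data contain $n$ samples from which to learn it. For equally strong features whose total signal is of the order of the degree $L$, the gain from reweighting disappears once the dimension is much larger than $L^2$. For unrestricted methods it persists up to dimension $nL$.

\section{Edge reweighting methods}

Fix $a>b>0$, and let $L=L_n\to\infty$ with $L=O(\log n)$. The labels $c_1,\dots,c_n$ are independent and uniform on $\{\pm1\}$. Given the labels, the edges $A_{ij}$, $i<j$, and the features $f_i\in\R^p$ are independent, with
\begin{equation}
\prb(A_{ij}=1)=\begin{cases} aL/n, & c_i=c_j,\\ bL/n, & c_i\ne c_j,\end{cases}
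\qquad f_i\sim N(c_i\mu, I_p).
\end{equation}
Both $p$ and $\mu$ may depend on $n$ arbitrarily. The error of an estimate $\hat c$ is $d(\hat c,c)=\min_{\sigma=\pm1} n^{-1}\sum_i\mathbf 1(\sigma\hat c_i\neq c_i)$.

A \emph{weight rule} with $m\ge1$ bits is a symmetric measurable function $W$ on $\R^p\times\R^p$ with at most $2^m$ values, which may be vectors. Its \emph{weighted network} consists of $A$ and the values $W(f_i,f_j)$ on the edges. An \emph{edge reweighting method} is a finite family $\W$ of rules, each paired with a decoder that maps its weighted network to a label vector. The method selects one pair and returns that decoder's output. The family is fixed before the data are drawn, but the selection may use all the data, and even the true labels. The decoders may know $a$, $b$ and $\mu$, and need not be efficient.

For two communities, JCDC maximizes
\begin{equation}\label{jcdc}
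\sum_{k=1}^2|\mathcal E_k|^{-\alpha}\sum_{i,j\in\mathcal E_k}A_{ij}\bigl(w_n-e^{-\langle\phi_{ij},\beta_k\rangle}\bigr)
\end{equation}
over partitions $(\mathcal E_1,\mathcal E_2)$ and coefficients $\beta_1,\beta_2$, where $\phi_{ij}$ lists the similarities of $f_i$ and $f_j$ feature by feature. The fitted partition maximizes \eqref{jcdc} at the fitted coefficients. Thus JCDC, with weights and parameters stored to finite precision and a fixed way of breaking ties, is an edge reweighting method. If each coefficient and standardizing constant has $O(\log n)$ bits, then $\log|\W|=O(p\log n)$.

Our results involve three quantities. Let $\bar a=(a+b)/2$ and
\begin{equation}\label{exponent}
J(\nu)=\bar a-\nu+\nu\log\frac{\nu}{\sqrt{ab}},\qquad
\Gamma(N)=\frac12\sum_{\ell=1}^p\frac{N\mu_\ell^4}{1+N\mu_\ell^2},\qquad
E_n=\min_{\nu\ge0}\Bigl\{J(\nu)+\frac{\Gamma(\nu L)}{L}\Bigr\}.
\end{equation}
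A node has $\nu L/2$ neighbors in each community with probability about $e^{-LJ(\nu)}$, and $\Gamma$ will measure how well the weights can break this tie. The function $J$ is smallest at $\sqrt{ab}$, where it equals $I=(\sqrt a-\sqrt b)^2/2$, the optimal exponent without features \cite{ZZ}. Since $\Gamma$ is nondecreasing and $\Gamma(0)=0$, the minimum in \eqref{exponent} is attained in $[0,\sqrt{ab}]$, and $I\le E_n\le\bar a$.

\section{Estimation}\label{sec:est}

We first describe a method that attains $E_n$. It uses $a$, $b$, $L$, the magnitudes $|\mu_\ell|$ and a small constant $\theta>0$.

\subsection{Choosing the weights}
Let $N_k=\theta(1+\theta)^kL$ for $k=0,1,\dots$, stopping at the first value above $8aL$. Define
\begin{equation}\label{beta}
\beta_{k\ell}=\frac{\bar aL}{\max\{\bar aL,\Gamma(N_k)\}}\cdot\frac{\mu_\ell^2}{1+N_k\mu_\ell^2}.
\end{equation}
Let $w_{ijk}$ be $\sum_\ell\beta_{k\ell}f_{i\ell}f_{j\ell}$, clipped to $[-L^2,L^2]$ and rounded to a multiple of $1/L$. The rule is $W(f_i,f_j)=(w_{ijk})_k$, and it has $O(\log L)$ bits. Up to a monotone transformation and the discretization, these are the weights in \eqref{jcdc} with product similarities and a bounded number of coefficient vectors.

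\subsection{Choosing the labels}
We use the leave-one-out scheme of \cite{GMZZ}. For each $i$, apply trimmed spectral clustering to $A$ with node $i$ deleted, obtaining labels $\tilde c^{(i)}$. Choose their global sign to agree with $\tilde c^{(1)}$ on a majority of the common nodes. Let $N_k$ be the smallest grid value that is at least the degree of $i$, or the last value if there is none. Set
\begin{equation}\label{vote}
\hat c_i=\operatorname{sign}\sum_jA_{ij}\,\tilde c^{(i)}_j\Bigl(\frac12\log\frac ab+w_{ijk}\Bigr).
\end{equation}

\section{The optimal error exponent}

Fix $\epsilon>0$. The lower bound uses three conditions on the method.
\begin{enumerate}
\item\label{c1} Every rule satisfies $W(Dx,Dy)=W(x,y)$ for all diagonal matrices $D$ with diagonal entries $\pm1$.
\item\label{c2} Every rule has $m$ bits, where either (a) $m=o(L^{1/3})$, or (b) $(m+L)\|\mu\|_\infty^2\to0$.
\item\label{c3} $1+\log|\W|\le ne^{-(E_n+\epsilon)L}$.
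\end{enumerate}

Condition \ref{c1} says that similarity does not depend on which end of a feature's scale is called positive. It holds for every function of the absolute differences $|x_\ell-y_\ell|$ and the products $x_\ell y_\ell$, and hence for \eqref{jcdc} with such similarities. It requires no smoothness or additivity. Some form of Condition \ref{c2} is needed, since one real number can encode all $p$ products. Part (a) covers every fixed floating point format, and part (b) allows much higher precision when the features are individually weak. Condition \ref{c3} prevents the selected parameters from simply listing the nodes to be corrected.

\begin{theorem}[Lower bound]\label{lower}
Under Conditions \ref{c1}, \ref{c2} and \ref{c3}, every edge reweighting method satisfies
\begin{equation}
\prb\bigl(d(\hat c,c)\le e^{-(E_n+\epsilon)L}\bigr)\to0.
\end{equation}
Condition \ref{c1} can be dropped if $\log|\W|=O(L)$ and the signs of the $\mu_\ell$ are drawn independently and uniformly after the rules are fixed. The decoders may still know $\mu$.
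\end{theorem}

\begin{theorem}[Upper bound]\label{upper}
For every $\epsilon>0$ and all small enough $\theta$, the polynomial-time method of Section \ref{sec:est} satisfies
\begin{equation}
\prb\bigl(d(\hat c,c)> e^{-(E_n-\epsilon)L}\bigr)\to0.
\end{equation}
It uses a single rule, which satisfies Conditions \ref{c1} and \ref{c2}(a).
\end{theorem}

In particular, let $L=\log n$ and consider methods satisfying Conditions \ref{c1} and \ref{c2} with $\log|\W|\le n^{o(1)}$. Exact recovery by such a method is possible if $\liminf E_n>1$ and impossible if $\limsup E_n<1$.

The proofs are in the Appendix. As in \cite{ABH, ZZ}, the lower bound reduces to testing one node's label with the other labels revealed. We split $\mu$ into three parts that depend on the features of the node's $N$ neighbors. The first is additive over groups of neighbors and has squared length about $2\Gamma(N)$. The second has conditional mean zero under random signs, so no quantizer with few bits can detect it. The third consists of interactions between neighbors, and is hidden because each edge involves only one neighbor. Random signs and contraction under quantization are standard in communication-constrained testing \cite{ACT, SVZ}, and Lemma \ref{shift} is in the spirit of the hypercontractive bounds used in \cite{ST}. The three-part split is what gives the exact constant.

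\section{Examples}

\subsection{Many weak features}
If $L\|\mu\|_\infty^2\to0$ and $\|\mu\|_4^4\to\sigma<\infty$, then $\Gamma(\nu L)/L\to\nu\sigma/2$, and
\begin{equation}
E_n\to\frac{a+b}2-\sqrt{ab}\,e^{-\sigma/2}.
\end{equation}
The gain is governed by $\|\mu\|_4$, however large $\|\mu\|_2$ is.

Take $L=\log n$, $a=4$ and $b=1$, which meet the assortativity condition $a>2b$ of \cite{ZLZ}. Let $p=\lceil n^{1/4}\rceil$ and $\mu_\ell^2=n^{-1/6}$. Then $\|\mu\|_2^2\sim n^{1/12}$, and spectral clustering of the features alone recovers every label with probability tending to one \cite{AFW}. But $\|\mu\|_4\to0$, so $E_n\to I=1/2$. Every method satisfying Condition \ref{c1}, with $o(n^{1/6})$ bits per edge and $\log|\W|\le n^{1/3}$, therefore mislabels at least $n^{1/2-o(1)}$ nodes. This is the rate for the network alone. If the features are first rotated to put $\mu$ on a coordinate axis, then $E_n\to5/2$ and reweighting achieves exact recovery.

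\subsection{Equally strong features}
If all $|\mu_\ell|$ are equal, then
\begin{equation}
\Gamma(N)=\frac12\cdot\frac{\|\mu\|_2^4}{\|\mu\|_2^2+p/N}.
\end{equation}
With $n$ in place of $N$, this is the feature term in the optimal exponent of \cite{AFW}, where the direction of $\mu$ is unknown. Let $\|\mu\|_2^2=2sL$ for a constant $s>0$. Unrestricted methods attain the exponent $I+s$ whenever $p=o(nL)$. For reweighting, if $p/L^2\to\kappa\in(0,\infty)$, then
\begin{equation}
E_n\to\min_{\nu\ge0}\Bigl\{J(\nu)+\frac{2s^2\nu}{\kappa+2s\nu}\Bigr\}.
\end{equation}
The limit is $\min\{I+s,\bar a\}$ when $p\ll L^2$, and $I$ when $p\gg L^2$.

\section{Discussion}
Under our conditions, no choice of similarity measure improves on weighted inner products in the exponent. Learning one coefficient per feature can select and rescale features, but cannot pool many weak ones at full strength. Pooling them requires a step outside the class, such as learning a projection of the features before forming similarities.

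Several questions remain. The upper bound uses known parameters and the vote \eqref{vote}; we do not claim that the maximizer of \eqref{jcdc} attains it. The lower bound concerns finite-precision weights, and we do not expect the power $1/3$ in Condition \ref{c2}(a) to be optimal. We have not treated bounded degrees, more than two communities, or non-Gaussian features.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{A.1 \ \ Proof of the lower bound}

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|$ the Euclidean norm. Call $X$ $\kappa$-subgaussian if $\ep e^{t(X-\ep X)}\le e^{\kappa t^2/2}$ for all real $t$. We use two published facts.
\begin{itemize}
\item If $V$ has density $e^{-U}$ with $\nabla^2U\succeq\kappa^{-1}\mathrm{Id}$, then every $\lambda$-Lipschitz function of $V$ is $\kappa\lambda^2$-subgaussian \cite[Chapter 5]{Led}.
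\item Every law $Q$ has a coupling $X\sim Q$, $Z\sim\gamma$ with $\ep\|X-Z\|^2\le2\KL(Q\|\gamma)$ \cite{Tal}. In particular, $\|\ep X\|^2\le2\KL(Q\|\gamma)$.
\end{itemize}
If $Q$ is $\gamma$ conditioned on an event of probability $e^{-\psi}$, then $\KL(Q\|\gamma)=\psi$. For any $X$, and any $\lambda$-Lipschitz $g\ge0$,
\begin{equation}\label{cond}
\ep_QX\le\psi+\log\ep e^X,\qquad (\ep_Q\,g^4)^{1/4}\le\ep g+C\lambda\sqrt{1+\psi}.
\end{equation}
The first bound is Jensen's inequality. The second follows by integrating $Q(g>\ep g+\lambda t)\le\min\{1,e^{\psi-t^2/2}\}$.

The first lemma says that a quantizer can hardly distinguish two small random shifts with the same mean, even when their realizations are known.

\begin{lemma}\label{shift}
Let $v,v'$ be random vectors in $\R^p$ on one probability space, with equal means, each having independent coordinates. Suppose that each of $v_\ell,v'_\ell$ lies in a fixed interval of length $\eta_\ell$, where $\sum_\ell\eta_\ell^4\le M$ and $\eta=\max_\ell\eta_\ell\le1/2$. Let $\{D_y\}$ partition $\R^p$ into at most $e^B$ Borel sets, and put $\pi_y(v)=\gamma(D_y-v)$. Then for $s\ge1$,
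\[
\ep\sum_y\bigl(\pi_y(v)-e^\Delta\pi_y(v')\bigr)_+\le e^{\Delta-s/2},\qquad
\Delta=C_M\Bigl(\sqrt s+\eta\sqrt{s(B+s)}+\eta^2(B+s)\Bigr),
\]
where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{shift}]
We may assume $\eta>0$ and, by translation, that the means are zero. Let $Z,Z'\sim\gamma$ be independent of each other and of $(v,v')$. Put $\bar\pi_y=\ep\pi_y(v)$ and $\bar\pi'_y=\ep\pi_y(v')$.

\emph{Step 1: the averages are close.} The density of $v_\ell+Z_\ell$ relative to $N(0,1)$ is $\ep e^{v_\ell x-v_\ell^2/2}$. By Jensen's inequality and Hoeffding's lemma, it lies in $[e^{-\eta_\ell^2/2},e^{\eta_\ell^2x^2/2}]$, and so does the density for $v'$. Their log ratio therefore satisfies $|\xi_\ell(x)|\le\eta_\ell^2(1+x^2)/2$. At $x=v_\ell+Z_\ell$, the $\xi_\ell$ are independent with subexponential norms $O(\eta_\ell^2)$. Since $\ep e^{-\xi_\ell}=1$, their means are $\ep(e^{-\xi_\ell}-1+\xi_\ell)=O(\eta_\ell^4)$. Bernstein's inequality gives $\prb(\sum_\ell\xi_\ell>\tau)\le e^{-s}$ for some $\tau=O_M(\sqrt s+\eta^2s)$. Hence, for every Borel set $D$,
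\[
\prb(v+Z\in D)\le e^\tau\prb(v'+Z\in D)+e^{-s}.
\]
It follows that the cells with $\bar\pi_y>2e^\tau\bar\pi'_y$ have total $\bar\pi$-mass at most $2e^{-s}$. Those with $\bar\pi_y<e^{-B-s}$ have total mass at most $e^{-s}$. Discard both kinds. Every remaining cell has $\bar\pi_y,\bar\pi'_y\ge e^{-\Lambda}$, where $\Lambda=B+s+\tau+1=O_M(B+s)$.

\emph{Step 2: a Lipschitz function.} Fix a remaining cell and drop $y$. Let $\psi(w)=-\log\pi(w)$, and let $Q$ be the law of $Z$ given $w+Z\in D$. A change of measure and Jensen's inequality give
\[
\psi(w+h)\le\psi(w)-\langle h,\ep_QZ\rangle+\tfrac12\|h\|^2\le\tfrac12\bigl(\sqrt{2\psi(w)}+\|h\|\bigr)^2.
\]
Thus $\sqrt{2\psi}$ is $1$-Lipschitz. By scaling,
\[
H(w)=\bigl\{-2\log\prb(w+\sqrt{1-\eta^2}\,Z\in D)\bigr\}^{1/2}
\]
is $(1-\eta^2)^{-1/2}$-Lipschitz. Put $V=v+\eta Z'$. The negative log density of $V_\ell$ has second derivative $\eta^{-2}-\eta^{-4}\operatorname{Var}(v_\ell\mid V_\ell)\ge\frac34\eta^{-2}$. So $H=H(V)$ is $\kappa$-subgaussian with $\kappa=2\eta^2\le1/2$. The same is true conditionally on $v$, and $\pi(v)=\ep[e^{-H^2/2}\mid v]$.

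\emph{Step 3: each cell is close to its average.} Let $\bar H=\ep H$. Jensen's inequality and $H^2\ge\bar H^2+2\bar H(H-\bar H)$ give
\begin{equation}\label{moments}
e^{-(\bar H^2+\kappa)/2}\le\ep e^{-H^2/2}\le e^{-(1-\kappa)\bar H^2/2},\qquad \ep e^{-H^2}\le e^{-(1-2\kappa)\bar H^2}.
\end{equation}
Hence $\bar H^2\le4\Lambda$ and $(\ep\pi(v)^2)^{1/2}\le\bar\pi e^{C\eta^2\Lambda}$. The bounds \eqref{moments} also hold given $v$, with $\ep[H\mid v]$ in place of $\bar H$. This conditional mean is $\kappa$-subgaussian, so it is within $\sqrt{2\kappa s}$ of $\bar H$ except with probability $2e^{-s}$. When it is,
\[
|\log\pi(v)-\log\bar\pi|\le C(\eta\sqrt{s\Lambda}+\eta^2\Lambda).
\]
The same argument applies to $v'$. For large $C_M$ we therefore have $\pi(v)\le e^\Delta\pi(v')$ except with probability $4e^{-s}$. By the Cauchy--Schwarz inequality, the cell contributes at most $2\bar\pi e^{C\eta^2\Lambda-s/2}$ to the sum. Adding these contributions and $3e^{-s}$ for the discarded cells proves the lemma.
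\end{proof}

We next study one node and its neighbors. Let $N$ be even, with $c_j=1$ for $j\le N/2$ and $c_j=-1$ for $N/2<j\le N$. For independent $z,z_1,\dots,z_N\sim\gamma$, put
\[
x=t\mu+z,\qquad f_j=c_j(\mu+z_j),\qquad \Pi_j=\bigl(W(x,f_j),G_j(f_j)\bigr).
\]
Here $G_j$ is any measurable map with at most $2^{2aLm}$ values; it will record the weights on the other edges of neighbor $j$. Write $F=(f_j)_j$ and $\Pi=(\Pi_j)_j$, and let $P_t$ be the law of $\Pi$.

\begin{lemma}\label{star}
Assume Conditions \ref{c1} and \ref{c2}, $N\asymp L$ and $\Gamma(N)=O(L)$. For every $\epsilon>0$ and all large $n$, uniformly in $W\in\W$, the $G_j$ and the set $S$,
\[
P_0(S)\ge\tfrac12\quad\Longrightarrow\quad \min\{P_1(S),P_{-1}(S)\}\ge e^{-\Gamma(N)-\epsilon L}.
\]
If Condition \ref{c1} is replaced by $\log|\W|=O(L)$, this holds for all but a vanishing fraction of the sign patterns of $\mu$.
\end{lemma}

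\begin{proof}[Proof of Lemma \ref{star}]
\emph{Step 1: splitting $\mu$.} Fix $\theta\in(0,1/3]$; constants may depend on it. Call $\ell$ weak if $N\mu_\ell^2\le1/\theta$, and strong otherwise. The assumptions give
\begin{equation}\label{weak}
\sum_{\rm weak}\mu_\ell^4=O(1),\qquad\max_{\rm weak}\mu_\ell^2=O(1/L),\qquad m\max_{\rm weak}\mu_\ell^2\to0.
\end{equation}
Take $r=\lceil2/\theta^2\rceil$ under Condition \ref{c2}(a), and $r=1$ under \ref{c2}(b). Divide the neighbors into $r$ groups of nearly equal sizes $N_g$. For large $n$, $N_g\mu_\ell^2\le\theta$ for all weak $\ell$. Let $\bar z_g=N_g^{-1/2}\sum_{j\in g}z_j$, and for weak $\ell$ define
\[
T_{g\ell}=\tanh\Bigl(\mu_\ell\sum_{j\in g}c_jf_{j\ell}\Bigr)=\tanh\bigl(N_g\mu_\ell^2+\sqrt{N_g}\,\mu_\ell\bar z_{g\ell}\bigr),\qquad
X_{g\ell}=\frac{1-T_{g\ell}}{1-\ep T_{g\ell}}-1 .
\]
Since $\tanh$ is odd, increasing and $1$-Lipschitz, $\ep T_{g\ell}$ and $\operatorname{Var}T_{g\ell}$ both lie in $[0,N_g\mu_\ell^2]$. So $X_{g\ell}$ is a centered $1$-Lipschitz function of $\bar z_{g\ell}$, with $|X_{g\ell}|\le2$ and $\ep X_{g\ell}^2\le N_g\mu_\ell^2/(1-\theta)^2$.

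Let $\omega_\ell=\mu_\ell/(1+N\mu_\ell^2)$ for weak $\ell$, and $\omega_\ell=X_{g\ell}=0$ for strong $\ell$. Then $\mu=u+h-q$, where
\[
u_\ell=\mu_\ell-\omega_\ell-\omega_\ell\sum_gX_{g\ell},\qquad
h_\ell=\omega_\ell\prod_g(1+X_{g\ell}),\qquad
q_\ell=\omega_\ell\sum_{\substack{\mathcal A\subseteq\{1,\dots,r\}\\|\mathcal A|\ge2}}\ \prod_{g\in\mathcal A}X_{g\ell}.
\]
For weak $\ell$, we have $\ep u_\ell^2\le\omega_\ell^2\{N^2\mu_\ell^4+N\mu_\ell^2/(1-\theta)^2\}$. For strong $\ell$, we have $u_\ell^2=\mu_\ell^2\le(1+\theta)N\mu_\ell^4/(1+N\mu_\ell^2)$. Using also the independence of the groups,
\begin{equation}\label{norms}
\ep\|u\|^2\le R^2:=\frac{2\Gamma(N)}{(1-\theta)^2},\qquad
\ep\|q\|^2\le\sum_{\rm weak}\mu_\ell^2(e^{3N\mu_\ell^2}-1)=O(L).
\end{equation}

Let $\psi(t)=-\log P_t(S)$. We move $t$ from $0$ to $\pm1$ in steps of a fixed signed size $\delta$, with $1/\delta$ an integer. Suppose that $\psi=\psi(t)=O(L)$ at the current point. Let $Q$ be the law of $(z,z_1,\dots,z_N)$ given $\Pi\in S$. Both $u$ and $q$ are $O(L^{-1/2})$-Lipschitz functions of $(z_j)_j$. By \eqref{cond} and \eqref{norms}, for large $n$,
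\begin{equation}\label{Qnorms}
(\ep_Q\|u\|^2)^{1/2}\le R+O(1),\qquad\ep_Q\|u-q\|^2\le C_1L,
\end{equation}
where $C_1>0$ does not depend on $\delta$. The chain rule gives $\ep_Q\KL(Q_{z\mid F}\|\gamma)\le\psi$, so $\ep_Q\|\ep_Q[z\mid F]\|^2\le2\psi$. As $u$ is a function of $F$,
\begin{equation}\label{udrift}
|\ep_Q\langle u,z\rangle|\le R\sqrt{2\psi}+o(L).
\end{equation}

\emph{Step 2: the interaction term.} We claim that
\begin{equation}\label{qdrift}
\ep_Q\langle q,z\rangle=o(L).
\end{equation}
If $r=1$ then $q=0$, so assume $m=o(L^{1/3})$. Conditional laws given $(z,\Pi)$ are the same under $Q$ as under the original measure. Given $(z,\Pi)$, the $z_j$ are independent, and $z_j$ is a Gaussian conditioned on a set of measure $e^{-K_j}$, say. The mean of $e^{K_j}$ is at most the number of values of $\Pi_j$, so \eqref{cond} gives $\ep_QK_j=O(Lm)$. Let $b_j=\ep[z_j\mid z,\Pi_j]$, so that $\|b_j\|^2\le2K_j$.

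Consider one group, renumbered $1,\dots,k$, and put $S_j=b_1+\dots+b_j$. Under the original measure and given $z$, the $b_j$ are independent, and Jensen's inequality gives $\ep[e^{\langle w,b_j\rangle}\mid z]\le e^{\|w\|^2/2}$. The numbers $\lambda_j=1/(2k+2j)$ satisfy $\lambda_j+2\lambda_j^2\le\lambda_{j-1}$. Expanding $\|S_{j-1}+b_j\|^2$ shows that $\exp(\lambda_j\|S_j\|^2-\sum_{i\le j}\lambda_i\|b_i\|^2)$ is a supermartingale. Therefore
\[
\ep\exp\Bigl(\frac{\|S_k\|^2}{4k}-\frac1k\sum_{j\le k}K_j\Bigr)\le1,
\]
and \eqref{cond} gives $\ep_Q\|S_k\|^2/k=O(Lm)$.

Given $(z,\Pi)$, couple each $z_j$, independently, to a standard Gaussian at mean squared distance at most $2K_j$. This couples $\bar z_g$ to a standard Gaussian at mean squared distance at most $(\|S_k\|^2+2\sum_{j\le k}K_j)/k$. Put $\bar X_{g\ell}=\ep[X_{g\ell}\mid z,\Pi]$. Since $X_{g\ell}$ is centered and $1$-Lipschitz in $\bar z_{g\ell}$, the same quantity bounds $\sum_\ell\bar X_{g\ell}^2$. Thus $\chi_\ell=\sum_g\bar X_{g\ell}^2$ satisfies
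\[
\chi_\ell\le4r,\qquad\ep_Q\sum_\ell\chi_\ell=O(Lm).
\]
The groups are conditionally independent, and every product in $q_\ell$ has at least two factors. Hence $|\ep[q_\ell\mid z,\Pi]|\le C|\omega_\ell|\chi_\ell$. By H\"older's inequality,
\[
|\ep_Q\langle q,z\rangle|\le C\Bigl(\ep_Q\sum_\ell\omega_\ell^4z_\ell^4\Bigr)^{1/4}\Bigl(\ep_Q\sum_\ell\chi_\ell^{4/3}\Bigr)^{3/4},
\]
where $z_\ell$ here denotes a coordinate of $z$. The function $(\sum_\ell\omega_\ell^4z_\ell^4)^{1/4}$ has mean $O(1)$ and Lipschitz constant $O(L^{-1/2})$ by \eqref{weak}. So the first factor is $O(1)$ by \eqref{cond}. The second is $O((Lm)^{3/4})=o(L)$, which proves \eqref{qdrift}.

\emph{Step 3: shifting by $u-q$.} Put $v=t\mu+\delta(u-q)$. Let $\tilde P$ be the law of $\Pi$ when $x=v+z$. We change measure given $F$ and apply Jensen's inequality and \eqref{Qnorms}--\eqref{qdrift}:
\begin{equation}\label{jensen}
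\tilde P(S)=e^{-\psi}\,\ep_Qe^{\delta\langle u-q,z\rangle-\delta^2\|u-q\|^2/2}
\ge\exp\bigl\{-\psi-|\delta|R\sqrt{2\psi}-\tfrac12C_1\delta^2L-o(L)\bigr\}.
\end{equation}

\emph{Step 4: shifting by $h$.} Put $v'=v+\delta h=(t+\delta)\mu$. Given $F$, the map $x\mapsto(W(x,f_j))_j$ partitions $\R^p$ into at most $e^{Nm}$ cells, and the event $\Pi\in S$ is a union of cells. In the notation of Lemma \ref{shift},
\begin{equation}\label{compare}
\tilde P(S)\le e^\Delta P_{t+\delta}(S)+\rho(\mu),\qquad
\rho(\mu)=\ep_F\sum_y\bigl(\pi_y(v)-e^\Delta\pi_y(v')\bigr)_+ .
\end{equation}
Note that $\rho$ does not involve $S$ or the $G_j$.

To bound $\rho$, give the weak coordinates of $\mu$ independent uniform signs and then draw $F$. Given $F$, the signs are independent, with probabilities proportional to $\exp(\mu_\ell\sum_jc_jf_{j\ell})$. The identity $1-\tanh w=e^{-w}/\cosh w$ shows that
\[
h_\ell=\mu_\ell\exp\Bigl(-\mu_\ell\sum_jc_jf_{j\ell}\Bigr)\times(\text{a function of $F$ and $|\mu_\ell|$}).
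\]
Hence $\ep[h\mid F]=0$. Given $F$, the vectors $v$ and $v'$ thus have equal means and independent coordinates. Their strong coordinates are constant, and their weak coordinates are $O(|\mu_\ell|)$. By \eqref{weak}, Lemma \ref{shift} applies with $M=O(1)$, $B=Nm$ and $\eta^2m\to0$. Choose $s$ with $s/L\to\infty$ so slowly that $\Delta=o(L)$. The average of $\rho$ over the signs is then at most $e^{\Delta-s/2}$.

Replacing $(\mu,F)$ by $(D\mu,DF)$ replaces $(v,v')$ by $(Dv,Dv')$. Under Condition \ref{c1}, this leaves the cell probabilities unchanged. So $\rho$ equals its average, and $\rho(\mu)\le e^{-s/4}$ for large $n$. Without Condition \ref{c1}, Markov's inequality gives this bound outside a fraction $e^{\Delta-s/4}$ of the sign patterns. When $\log|\W|=O(L)$, that fraction remains $o(1)$ after a union bound over the rules and the $2/|\delta|$ steps.

\emph{Step 5: iteration.} The right side of \eqref{jensen} is $e^{-O(L)}$, so $\rho(\mu)$ is negligible in \eqref{compare}. For large $n$ we obtain
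\[
2\psi(t+\delta)\le\bigl(\sqrt{2\psi(t)}+|\delta|R\bigr)^2+2C_1\delta^2L.
\]
Starting from $\psi(0)\le\log2$, induction gives
\[
\sqrt{2\psi(k\delta)}\le k|\delta|R+\sqrt{2\log2+2kC_1\delta^2L},\qquad 0\le k\le1/|\delta|.
\]
This also justifies the assumption $\psi=O(L)$ at each step. Take $k=1/|\delta|$, and choose first $\theta$ and then $|\delta|$ small enough.
\end{proof}

The next lemma finds many independent copies of this experiment. Call the neighbors of a node its \emph{leaves}, and call the node together with its leaves a \emph{star}.

\begin{lemma}\label{graph}
Let $N=O(L)$ be even, possibly zero, and suppose $ne^{-LJ(N/L)}\ge e^{\epsilon L/2}$. There are a $\sigma$-field $\mathcal G$ and a set $U$ of nodes, defined without using the features, such that $\mathcal G$ determines $A$, $U$ and the labels outside $U$. On an event in $\mathcal G$ of probability tending to one:
\begin{enumerate}
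\item[(i)] $|U|\ge ne^{-LJ(N/L)-o(L)}$, and each $i\in U$ has $N/2$ leaves in each community;
\item[(ii)] the stars of $U$ are disjoint, and each leaf has at most $2aL$ neighbors besides its center, all outside these stars;
\item[(iii)] given $\mathcal G$, the labels in $U$ are independent, each taking either value with probability at least $1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{graph}]
Let $V_0$ consist of the first $n_0=\lfloor n/L^4\rfloor$ nodes, and $V_1$ of the rest. Put $\varrho=aL/n$. Inside $V_0$, generate $A$ from a graph $A^0\sim G(n_0,\varrho)$, independent of the labels, by keeping each between-community edge with probability $b/a$ and all other edges. Condition on $A^0$ and the labels in $V_1$. With probability tending to one, the set $V_0'$ of isolated nodes of $A^0$ has size at least $n_0/2$, and the community sizes $n_\pm$ in $V_1$ differ by at most $n^{2/3}$.

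Call $i\in V_0'$ tied if it has exactly $N/2$ neighbors in each community. These events are independent. By Stirling's formula, each has probability
\[
e^{-\bar aL+o(L)}\frac{(\sqrt{ab}\,L/2)^N}{((N/2)!)^2}=e^{-LJ(N/L)+o(L)}.
\]
So the number of tied nodes is binomial with a diverging mean. Discard a tied node if any of the following happens:
\begin{itemize}
\item one of its leaves has another neighbor in $V_0$;
\item two of its leaves are adjacent;
\item a leaf has a neighbor in $V_1$ that is adjacent to another node of $V_0$;
\item a leaf has more than $2aL$ neighbors in $V_1$.
\end{itemize}
Given the node's neighborhood, the probability of being discarded is at most
\[
Nn_0\varrho+N^2\varrho+Nnn_0\varrho^2+Ne^{-aL/3}=o(1).
\]
Let $U$ be the set of tied nodes that remain. It satisfies (ii), and (i) follows from Markov's inequality.

Let $\mathcal G$ be generated by $A^0$, $A$, the labels in $V_1$ (which together determine $U$), and the labels in $V_0\setminus U$. Given the first three, the likelihood has a separate factor for each label in $V_0'$. For a tied node the posterior odds are $\{(1-aL/n)/(1-bL/n)\}^{n_+-n_-}=1+o(1)$. This gives (iii).
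\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat subsequences along which a minimizer $\nu_n$ in \eqref{exponent} converges. Take $N=0$ if the limit is zero, and $N=2\lfloor\nu_nL/2\rfloor$ otherwise. In both cases
\[
LJ(N/L)+\Gamma(N)\le(E_n+o(1))L.
\]
Thus $\Gamma(N)=O(L)$, and Condition \ref{c3} allows us to apply Lemma \ref{graph}. Work on its good event, and add to $\mathcal G$ the features of all nodes outside the stars.

Fix a rule and its decoder. By (ii), the weights on edges touching the star of $i\in U$ form an observation $\Pi^{(i)}$ as in Lemma \ref{star}, with $t=c_i$ and with maps $G_j$ determined by $\mathcal G$. All other weights are determined by $\mathcal G$. The pairs $(c_i,\Pi^{(i)})$ are independent given $\mathcal G$.

Let $\zeta_i$ be the smaller posterior probability of the two values of $c_i$, given $\mathcal G$ and $\Pi^{(i)}$. For any $S$, either $S$ or $S^c$ has $P_0$-probability at least $1/2$. So (iii) and Lemma \ref{star} give
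\[
\ep[\zeta_i\mid\mathcal G]\ge\tfrac13\min_S\{P_1(S)+P_{-1}(S^c)\}\ge\tfrac13e^{-\Gamma(N)-\epsilon L/4}.
\]
For $N=0$ this follows from (iii) alone. Hence, for large $n$,
\[
\sum_{i\in U}\ep[\zeta_i\mid\mathcal G]\ge\Lambda:=ne^{-(E_n+\epsilon/2)L}.
\]

Let $Y$ count the nodes of $U$ at which the decoder's output differs from $c$. Given $\mathcal G$ and all the $\Pi^{(i)}$, these errors are independent, with probabilities at least $\zeta_i$. Therefore
\[
\ep[e^{-Y}\mid\mathcal G]\le\prod_{i\in U}\bigl(1-\tfrac12\ep[\zeta_i\mid\mathcal G]\bigr)\le e^{-\Lambda/2},
\qquad\prb(Y\le\Lambda/4\mid\mathcal G)\le e^{-\Lambda/4}.
\]
The same holds for the negative of the output. By a union bound, every decoder in the family has $d(\hat c,c)>\Lambda/(4n)$, except with probability $2|\W|e^{-\Lambda/4}+o(1)$. This tends to zero by Condition \ref{c3}, and $\Lambda/(4n)>e^{-(E_n+\epsilon)L}$ for large $n$. The conclusion therefore holds whichever pair is selected. For random signs, condition on $\mu$ and use the last assertion of Lemma \ref{star}.
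\end{proof}

\section*{A.2 \ \ Proof of the upper bound}

We use the following case of \cite[Theorem 3]{GMZZ}. For fixed $a>b>0$, $L\to\infty$ and any labels with both communities of size at least $n/3$, trimmed spectral clustering mislabels at most $Cn/L$ nodes, up to sign, with probability at least $1-n^{-2}$.

\begin{proof}[Proof of Theorem \ref{upper}]
Condition on labels whose community sizes differ by at most $n^{2/3}$. With probability tending to one, all the $\tilde c^{(i)}$ have at most $Cn/L$ errors, and they are then aligned with the same sign of $c$. The score in \eqref{vote} is odd in $\tilde c^{(i)}$, so we may analyze it with each $\tilde c^{(i)}$ aligned with $c$ itself. Fix $i$, with $c_i=1$ by symmetry. Condition on a network without $i$ for which $\tilde c=\tilde c^{(i)}$ has at most $Cn/L$ errors.

From \eqref{beta}, uniformly in $k$,
\begin{equation}\label{betabounds}
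\max_\ell\beta_{k\ell}=O(1/L),\qquad\sum_\ell\beta_{k\ell}^2\le\sum_\ell\beta_{k\ell}\mu_\ell^2=\frac{2\min\{\Gamma(N_k),\bar aL\}}{N_k}=O(1).
\end{equation}
Let $N$ be the degree of $i$, and $N'$ the number of its mislabeled neighbors, which has mean $O(1)$. Chernoff bounds give
\[
\prb(N<\theta L)\le e^{-L\{\bar a-\theta\log(e\bar a/\theta)-o(1)\}},\qquad
\prb(N>8aL)+\prb\bigl(N'>L/\sqrt{\log L}\bigr)\le e^{-\bar aL}.
\]

Condition on a neighborhood outside these three events. Write $\beta=\beta_k$ for the vector used at $i$, so that $N\le N_k\le(1+\theta)N$, and put $\tilde N=N-2N'$. The vectors $f_i$ and $y=\sum_jA_{ij}\tilde c_jf_j$ are independent Gaussians, with means $\mu$ and $\tilde N\mu$ and covariances $I_p$ and $NI_p$. Gaussian integration shows that $T=\sum_\ell\beta_\ell f_{i\ell}y_\ell$ satisfies
\begin{equation}\label{mgf}
\log\ep e^{-T}=\sum_\ell\Bigl\{-\frac12\log(1-N\beta_\ell^2)+\frac{(N+\tilde N^2)\beta_\ell^2\mu_\ell^2-2\tilde N\beta_\ell\mu_\ell^2}{2(1-N\beta_\ell^2)}\Bigr\}.
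\end{equation}
Using \eqref{betabounds}, $N'=o(L)$ and $\beta_\ell(1+N\mu_\ell^2)\le\mu_\ell^2$, we get
\begin{align*}
\log\ep e^{-T}&\le\sum_\ell\bigl\{\tfrac12N\beta_\ell^2(1+N\mu_\ell^2)-N\beta_\ell\mu_\ell^2\bigr\}+o(L)\\
&\le-\frac N2\sum_\ell\beta_\ell\mu_\ell^2+o(L)\le-\min\{\Gamma(N),\bar aL\}+\theta\bar aL+o(L).
\end{align*}
Formula \eqref{mgf} with $N=1$ and $\tilde N=\pm1$ shows that a single unrounded weight $w$ has $\ep e^{\pm w}=O(1)$. So some weight at $i$ is clipped with probability $O(Le^{-L^2})$. Otherwise, rounding changes the score by $O(1)$.

Let $T_0=\frac12\log(a/b)\sum_jA_{ij}c_j$. Outside the events excluded so far, the score is $T_0+T+o(L)$. Summing over neighborhoods of a given size $h\le8aL$ gives
\[
\ep\bigl[e^{-T_0}\mathbf 1(N=h)\bigr]\le e^{-\bar aL+o(L)}\frac{(\sqrt{ab}\,L)^h}{h!}\le e^{-LJ(h/L)+o(L)}.
\]
By Markov's inequality, the probability that the score is nonpositive and none of the excluded events occurs is at most
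\[
\sum_{\theta L\le h\le8aL}\exp\bigl\{-LJ(h/L)-\min\{\Gamma(h),\bar aL\}+\theta\bar aL+o(L)\bigr\}\le e^{-(E_n-\theta\bar a-o(1))L}.
\]
Here we used $J\ge0$ and $E_n\le\bar a$. Adding the excluded events, for small $\theta$ and large $n$ each node is mislabeled with probability at most $e^{-(E_n-\epsilon/2)L}$. Markov's inequality for the number of errors completes the proof.
\end{proof}

\end{document}
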